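# MINIMAXITY OF LINEAR ESTIMATORS ON ELLIPSOIDS WHEN ONLY TWO ERROR MOMENTS ARE KNOWN: WEAKER CONDITIONS AND A COUNTEREXAMPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of $\beta\in\mathbb R^p$ in a full-rank linear model under quadratic loss. The vector $\beta$ lies in a bounded ellipsoid, and the errors have mean zero, identity covariance and an otherwise unknown law. Kowal and Wilczyński (2025) proved, under two conditions, that the minimax linear estimator is minimax among all estimators. They conjectured that the second condition is superfluous. We remove their first condition and replace the second by a strictly weaker one. In particular, the conclusion holds with no further assumption if the loss matrix has rank at most two. We also show that the conjecture is false in every dimension $p\ge3$.

**2020 Mathematics Subject Classification:** Primary 62C20; Secondary 62J05, 62F30.

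**Key words and phrases:** minimax estimator, ellipsoidal constraint, least favorable prior, pairwise independence.

## 1. INTRODUCTION

Let $Y\in\mathbb R^n$ follow the regression model

$$Y=X\beta+\epsilon, \tag{1.1}$$

in which $X$ is a given $n\times p$ matrix of rank $p$. The law of $\epsilon$ ranges over all distributions with mean zero and covariance $I$. The coefficients satisfy $\beta'B_0\beta\le1$, and the loss is $(\widehat\beta-\beta)'A_0(\widehat\beta-\beta)$. Throughout, $B_0$ is positive definite and $A_0\ne0$ is nonnegative definite. The maximum risk of an estimator is the supremum of its expected loss over $\beta$ and over the error law. An estimator is *minimax* if it minimizes this quantity among all Borel rules, and *minimax linear* if it is linear and does so among linear rules.

Put $S=X'X$, $\gamma=S^{1/2}\beta$, $Z=S^{-1/2}X'Y$, $A=S^{-1/2}A_0S^{-1/2}$ and $B=S^{-1/2}B_0S^{-1/2}$. Neither minimax risk changes (see the Appendix) if we pass to the $p$-dimensional problem

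$$Z=\gamma+\varepsilon,\qquad \gamma\in\Gamma=\{\gamma:\gamma'B\gamma\le1\},\qquad L(\widehat\gamma,\gamma)=(\widehat\gamma-\gamma)'A(\widehat\gamma-\gamma), \tag{1.2}$$

where $\varepsilon$ has an arbitrary law with mean zero and covariance $I$.

Minimax linear estimation goes back to Kuks and Olman (1972) and Läuter (1975). The following description of its solution is in substance due to Pilz (1986) and Gaffke and Heiligers (1989); the Appendix contains a short proof. For $N\succeq0$ write

$$G=(I+N)^{-1},\qquad C=NG=I-G,\qquad \phi(N)=\operatorname{tr}(AC),$$

and let $\mathcal N=\{N\succeq0:\operatorname{tr}(BN)=1\}$.

**PROPOSITION 1.1.** *A matrix $N\in\mathcal N$ maximizes $\phi$ on $\mathcal N$ if and only if*

$$GAG\preceq\mu B,\qquad\text{where }\mu=\operatorname{tr}(GAGN). \tag{1.3}$$

*For any maximizer, $\operatorname{rank}N\le\operatorname{rank}A$, and $\widehat\gamma_{ML}=CZ$ is minimax linear, with maximum risk $\phi(N)$.*

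For Gaussian errors, linear rules are known to be asymptotically minimax or nearly minimax on ellipsoids in various settings (Pinsker (1980), Juditsky and Nemirovski (2018)). For the larger class of error laws used here they can be exactly minimax. Wilczyński (2007) proved this for the estimator of Blaker (2000), when $X'X$, $A_0$ and $B_0$ commute.

The closest earlier result is Theorem 2.1 of Kowal and Wilczyński (2025). If $A$ is positive definite, a rotation brings it to the form $A=\Lambda B\Lambda$ with $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p)\succ0$. Let $B=[b_{ij}]$ and $\kappa=(1+\operatorname{tr}B)/\operatorname{tr}(\Lambda B)$. Their theorem says that $\widehat\gamma_{ML}$ is minimax provided that

(C1) $\kappa\Lambda-I\succeq0$, and

(C2) $\displaystyle\max_i\frac{(\kappa\lambda_i-1)^2}{(\kappa\lambda_i)^2}+\max_i\frac1{(\kappa\lambda_i)^2b_{ii}}\le1$.

They asked whether $\widehat\gamma_{ML}$ is always minimax, and conjectured that (C1) alone suffices.

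We strengthen their theorem and settle both the question and the conjecture. Theorem 2.1 below dispenses with (C1) and strictly weakens (C2). It covers every problem with $\operatorname{rank}A\le2$. It also covers noncommuting problems in which the effective number of degrees of freedom, $\operatorname{tr}C$, is of order $\sqrt p$, whereas (C1) and (C2) force $\operatorname{tr}C<2$. Theorem 2.2 shows that for each $p\ge3$ minimaxity can fail although (C1) holds.

## 2. MAIN RESULTS

Both theorems rest on the following notion. Random vectors $(\gamma,Z)$ form a *linear pair* for $(B,N)$ if, almost surely,

(P1) $\gamma'B\gamma=\operatorname{tr}(BN)$,

(P2) $\mathbb E(Z\mid\gamma)=\gamma$ and $\operatorname{Cov}(Z\mid\gamma)=I$,

(P3) $\mathbb E(\gamma\mid Z)=CZ$.

In the rest of this section, $N$ is a maximizer of $\phi$ on $\mathcal N$.

**PROPOSITION 2.1.** *If a linear pair for $(B,N)$ exists, then $\widehat\gamma_{ML}$ is minimax. If $A$ is positive definite, the converse also holds.*

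Choose orthonormal coordinates in which $N=\operatorname{diag}(\nu_1,\dots,\nu_r,0,\dots,0)$ with all $\nu_i>0$. With $B=[b_{ij}]$ in these coordinates, set

$$c_i=\frac{\nu_i}{1+\nu_i},\qquad c=\max_{i\le r}c_i,\qquad d=\max_{i\le r}\frac1{(1+\nu_i)^2b_{ii}}.$$

**THEOREM 2.1.** *In problem* (1.2), *assume that at least one of the following holds:*

(D1) $r\le2$;

(D2) $c+\sum_{i=1}^rc_i\le1$;

(D3) $\displaystyle d\le\max\Big\{1-c^2,\ \frac1{8c}-3\Big\}$.

*Then $\widehat\gamma_{ML}=CZ$ is minimax among all estimators, and the minimax risk is $\operatorname{tr}(AC)$.*

The proof, given in the Appendix, constructs a linear pair in each case. Under (D1) the prior sits on the vertices of a rectangle. Under (D2) it sits on the intersection of two ellipsoidal surfaces. Under (D3) we use the prior of Kowal and Wilczyński, and we obtain the second bound from new error laws based on pairwise independent indicators.

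**REMARK 2.1.** Under (C1), the matrix $N=\kappa\Lambda-I$ lies in $\mathcal N$ and gives $GAG=\kappa^{-2}B$, so it satisfies (1.3). Condition (C2) then implies $d\le1-c^2$. Hence the theorem of Kowal and Wilczyński is contained in the first alternative of (D3). The second alternative is the less restrictive one for $c\le1/32$, and its bound on $d$ tends to infinity as $c\to0$. Conditions (D1) and (D2) involve only the eigenvalues of $N$.

**COROLLARY 2.1.** *In model* (1.1), *the estimator $S^{-1/2}CS^{-1/2}X'Y$ is minimax in each of these cases:*

(a) *$\operatorname{rank}A_0\le2$, in particular whenever $p\le2$;*

(b) *$B_0\succeq2X'X$.*

*Proof.* In case (a), Proposition 1.1 gives (D1). In case (b), $B\succeq2I$, so $\operatorname{tr}C\le\operatorname{tr}N\le1/2$ and (D2) holds. ∎

For $p\ge3$ some assumption beyond (C1) is unavoidable.

**THEOREM 2.2.** *Let $p\ge3$ and define*

$$F_0=\begin{bmatrix}1&3&0\\0&1&3\\0&0&1\end{bmatrix},\qquad F=\operatorname{diag}\big(F_0,(10p)^{-1/2}I_{p-3}\big),\qquad \Lambda=\operatorname{diag}\big(10^4,10^8,10^{12},10^4I_{p-3}\big),$$

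$$B=\frac{(\Lambda-I)^{-1/2}F'F(\Lambda-I)^{-1/2}}{\operatorname{tr}(F'F)},\qquad A=\Lambda B\Lambda.$$

*Then $\kappa\Lambda-I$ is positive definite, so* (C1) *holds, but the minimax risk in* (1.2) *is strictly smaller than the minimax linear risk. The strict inequality persists in a neighborhood of $(A,B)$.*

The proof is in the Appendix. It derives two inequalities for the support function of the prior in any linear pair and shows that they are incompatible for these data.

## 3. EXAMPLES

In the examples $A=\Lambda B\Lambda$, and the off-diagonal entries of $B$ are arbitrary subject to $B\succ0$. Thus $A$ and $B$ need not commute.

**REMARK 3.1.** Put $\alpha_i=\nu_ib_{ii}$ for $i\le r$. Then

$$\sum_{i=1}^r\alpha_i=1,\qquad c_i(1-c_i)\le d\alpha_i. \tag{3.1}$$

If $d\le1-c^2$, it follows that $c_i\le(1+c_i)\alpha_i<2\alpha_i$. So (C1) and (C2) imply $\operatorname{tr}C<2$.

**EXAMPLE 3.1.** Take $p=2$, $\Lambda=\operatorname{diag}(2,1)$ and $b_{11}=b_{22}=1/4$. Then $\kappa=2$, $N=\operatorname{diag}(3,1)$, and the left side of (C2) is $25/16$. By (D1), the estimator $(3Z_1/4,\,Z_2/2)'$ is minimax. If instead $b_{11}>1$, then (C1) fails, but (D1) still applies.

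**EXAMPLE 3.2.** Let $p\ge3$, and let $N\succ0$ be diagonal with $\operatorname{tr}N\le1/2$. Take $\Lambda=I+N$ and any $B\succ0$ with $\operatorname{tr}(BN)=1$. Then $\kappa=1$ and (D2) holds. Since $b_{11}$ may be arbitrarily small, the left side of (C2) may be arbitrarily large.

**EXAMPLE 3.3.** Let $p=2m$ with $m\ge100$, and put $t=1/(10\sqrt m)$. Take $N=\operatorname{diag}(2tI_m,tI_m)$, $\Lambda=I+N$ and $b_{ii}=1/(3mt)$ for all $i$. Then $\kappa=1$, $c\le2t$ and $d\le3mt$. Since $48mt^2+48t\le0.96$, we have $d\le1/(8c)-3$, so (D3) holds. Here $\operatorname{tr}C\ge3mt/(1+2t)>0.29\sqrt m$, so (C2) fails by Remark 3.1.

## 4. CONCLUDING REMARKS

By Corollary 2.1 and Theorem 2.2, the conjecture of Kowal and Wilczyński holds in dimension $p$ if and only if $p\le2$. The construction behind (D1) also extends the result of Wilczyński (2007), which corresponds to blocks of order one in the next statement.

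**COROLLARY 4.1.** *If, in some orthonormal basis, $A$ and $B$ are block diagonal with the same blocks, all of order at most two, then every minimax linear estimator is minimax.*

*Proof.* The set $\mathcal N$ and the concave function $\phi$ are invariant under changing the sign of all coordinates in a block. Averaging over these changes gives a block diagonal maximizer $N$. The construction for (D1) does not use the normalization $\operatorname{tr}(BN)=1$, so it provides a linear pair for each block. Taken independently, these form a linear pair for $(B,N)$. By Proposition 2.1 the two minimax risks agree. ∎

The proof of Theorem 2.2 neither exhibits a better estimator nor bounds the size of the gain. Its example has very large eigenvalues $\nu_i$. We do not know whether a sufficiently small absolute bound on $\max_i\nu_i$ guarantees minimaxity for all $p$ and $B$.

## 5. APPENDIX

### 5.1. Auxiliary results

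We use this case of the minimax theorem of Sion (1958). Let $\mathcal M$ and $\mathcal C$ be convex subsets of topological vector spaces, with $\mathcal M$ compact. If $f:\mathcal M\times\mathcal C\to\mathbb R$ is continuous and concave in its first argument, and continuous and convex in its second, then $\inf_{\mathcal C}\max_{\mathcal M}f=\max_{\mathcal M}\inf_{\mathcal C}f$.

Below, $e_i$ are the coordinate vectors, and $\sigma$ denotes a vector of independent symmetric signs, independent of all variables introduced before it. Let $N\succeq0$, let $H$ be symmetric, and let $O$ be an orthogonal matrix for which $O'N^{1/2}HN^{1/2}O$ is diagonal. Then $x=N^{1/2}O\sigma$ has a symmetric law and

$$\mathbb Exx'=N,\qquad x'Hx=\operatorname{tr}(HN). \tag{5.1}$$

**LEMMA 5.1.** *Let $C=\operatorname{diag}(c_1,\dots,c_r)\succ0$ and $c=\max_ic_i$. There is a random vector $\xi$ with a symmetric law such that $\xi'C\xi\le\operatorname{tr}C+2c$ and, for every symmetric $H$,*

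$$\mathbb E\xi\xi'=I,\qquad \mathbb E[(\xi'H\xi)\xi\xi']=2H+(\operatorname{tr}H)I.$$

*Proof.* Put $a_i=c_i^2/(2c^2)$ and $a=\sum_ia_i$. Let $U=0$ with probability $1/(a+1)$. Otherwise let $U$ be $a+1$ times a Dirichlet$(a_1,\dots,a_r)$ vector. The Dirichlet moment formulas give $\mathbb EU_i=a_i$ and $\operatorname{Cov}(U_i,U_j)=\delta_{ij}a_i$.

The variables $T_i=1+(2c/c_i)(U_i-a_i)$ satisfy $T_i\ge1-c_i/c\ge0$, $\mathbb ET_i=1$ and $\mathbb ET_iT_j=1+2\delta_{ij}$. Since $\sum_iU_i\le a+1$, also $\sum_ic_iT_i\le\operatorname{tr}C+2c$. Take $\xi_i=\sigma_i\sqrt{T_i}$. ∎

The next proof uses the pivotal method of Deville and Tillé (1998). A related rounding of quadratic forms of negative type appears in Cevallos, Eisenbrand and Zenklusen (2015).

**LEMMA 5.2.** *Let $w_j>0$ and $\pi_j\in[0,1]$ for $j=1,\dots,r$. There are pairwise independent Bernoulli variables $\chi_j$ with $\mathbb E\chi_j=\pi_j$ such that, almost surely,*

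$$\sum_jw_j(\chi_j-\pi_j)\le4\max_jw_j.$$

*Proof.* Assume $\max_jw_j=1$. Let $Q=\prod_j[0,w_j]$, $u^0=(w_j\pi_j)_j$ and $m=\sum_ju_j^0$. Call a vertex of $Q$ *good* if its coordinates sum to at most $m+4$. We need a law on the good vertices under which each monomial $u_i$ and $u_iu_j$, $i\neq j$, has mean equal to its value at $u^0$. By the separation theorem it suffices to prove the following: if $f(u)=a'u+u'Hu$, with $H$ symmetric and zero on the diagonal, then $f\le f(u^0)$ at some good vertex.

Such an $f$ is affine in each coordinate. Hence any one coordinate can be rounded to an endpoint without increasing $f$.

Let $u^*$ minimize $f$ on $\{u\in Q:\sum_ju_j\le m\}$, so that $f(u^*)\le f(u^0)$. Let $J=\{j:0<u_j^*<w_j\}$. If $\sum_{j\in J}(w_j-u_j^*)\le4$, rounding the coordinates in $J$ one by one finishes the proof. Assume the contrary. From now on only coordinates in $J$ move, and indices range over $J$.

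The first and second order conditions at $u^*$ give $\lambda\ge0$ such that

$$f(u^*+y)-f(u^*)=-\lambda\sum_jy_j+y'Hy,\qquad\text{and}\qquad y'Hy\ge0\ \text{ if }\sum_jy_j=0.$$

Taking $y=e_i-e_j$ shows that $H_{ij}\le0$. Write $u=(u_j^*)_{j\in J}$ and $s=\sum_ju_j>0$. The displacement $y=-u$ is feasible, so $\lambda s+u'Hu\ge0$. Define

$$K_{ij}=(e_i-u/s)'H(e_j-u/s).$$

Then $K\succeq0$, and $y'Ky=y'Hy$ whenever $\sum_jy_j=0$. Moreover,

$$\sum_ju_jK_{jj}=-u'Hu/s\le\lambda. \tag{5.2}$$

Raise coordinates of $u^*$ to their upper endpoints, one at a time, until the total increase lies in $[2,3)$. Since $H_{ij}\le0$, the resulting point $u^+$ satisfies $f(u^+)\le f(u^*)-2\lambda$.

Next, as long as two coordinates $i,j$ lie strictly between their endpoints, move by $\theta(e_i-e_j)$. Here $\theta$ has conditional mean zero and takes the largest or the smallest value that keeps the point in $Q$. The process stops at a point $U$ with at most one coordinate not at an endpoint. The displacement $y=U-u^+$ has mean zero and coordinate sum zero. Its increments are martingale differences, and $(e_i-e_j)(e_i-e_j)'\preceq2(e_ie_i'+e_je_j')$. Therefore

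$$\mathbb Eyy'\preceq2\operatorname{diag}(\mathbb Ey_j^2)\preceq2\operatorname{diag}(u_j).$$

For the last step, $y_j=0$ on the raised coordinates, and $\mathbb Ey_j^2\le\mathbb EU_j^2\le\mathbb EU_j=u_j$ on the others. By (5.2),

$$\mathbb Ef(U)=f(u^+)+\mathbb Ey'Ky\le f(u^+)+2\lambda\le f(u^*).$$

Choose a realization with $f(U)\le f(u^*)$ and round its remaining coordinate. The vertex obtained is good. ∎

### 5.2. Proofs

*Reduction to* (1.2). Complete $XS^{-1/2}$ to an orthogonal matrix $[XS^{-1/2}:U_0]$. Observing $Y$ is the same as observing $Z$ and $Z_0=U_0'Y=U_0'\epsilon$. A rule depending only on $Z$ has the same maximum risk in both problems. Conversely, $Z_0=\sigma$ is allowed together with any error law in (1.2). By Jensen's inequality, replacing a rule $\delta(Z,Z_0)$ by $\mathbb E_\sigma\delta(Z,\sigma)$ does not increase its maximum risk. This operation preserves linearity. ∎

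*Proof of Proposition 1.1.* The function $\phi(N)=\operatorname{tr}A-\operatorname{tr}(AG)$ is concave and has gradient $GAG$. So $N$ is a maximizer exactly when $\operatorname{tr}(GAGN_1)\le\mu$ for all $N_1\in\mathcal N$, which is (1.3). Since $A\ne0$, (1.3) implies $\mu>0$. It also implies $(\mu B-GAG)N=0$, because both factors are nonnegative definite and their product has trace zero. Hence $N=\mu^{-1}B^{-1}GAGN$, which gives the rank bound.

For $\gamma\in\Gamma$, the risk of $CZ$ is

$$\operatorname{tr}(AC^2)+\gamma'GAG\gamma\le\operatorname{tr}(AC^2)+\mu=\phi(N).$$

By (5.1) with $H=B$, some prior on $\Gamma$ has second moment matrix $N$. Under it, a linear rule $C_1Z$ has average risk $\phi(N)+\operatorname{tr}[A(C_1-C)(I+N)(C_1-C)']\ge\phi(N)$. ∎

*Proof of Proposition 2.1.* Let $(\gamma,Z)$ be a linear pair and put $N_1=\mathbb E\gamma\gamma'$. By (P2) and (P3), $N_1=\mathbb E\gamma Z'=C(I+N_1)$, so $N_1=N$. By (P1) and (P2), $\gamma\in\Gamma$ and the conditional law of $Z-\gamma$ is an allowed error law, almost surely. Hence the maximum risk of any rule $\delta$ is at least

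$$\mathbb EL(\delta(Z),\gamma)\ge\mathbb EL(CZ,\gamma)=\operatorname{tr}(AC^2)+\operatorname{tr}(GAGN)=\phi(N).$$

For the converse, let $\mathcal M$ be the set of laws of $(\gamma,\varepsilon)$ on $\Gamma\times\mathbb R^p$ with $\mathbb E(\varepsilon\mid\gamma)=0$ and $\Sigma(\gamma):=\mathbb E(\varepsilon\varepsilon'\mid\gamma)\preceq I$. Equivalently,

$$\mathbb E\psi(\gamma)\varepsilon=0,\qquad \mathbb E\psi(\gamma)(a'\varepsilon)^2\le|a|^2\,\mathbb E\psi(\gamma)$$

for all $a\in\mathbb R^p$ and all continuous $\psi\ge0$. This set is convex and tight. Under weak limits the equalities are preserved by uniform integrability, and the inequalities by lower semicontinuity. So $\mathcal M$ is weakly compact.

Let $\mathcal C$ be the set of continuous maps $\mathbb R^p\to\Gamma$, with the supremum norm. Sion's theorem applies to $\mathbb EL(\delta(Z),\gamma)$, where $Z=\gamma+\varepsilon$. If $\widehat\gamma_{ML}$ is minimax, then $\inf_{\mathcal C}\max_{\mathcal M}\ge\phi(N)$. Hence under some law in $\mathcal M$ every $\delta\in\mathcal C$ has expected loss at least $\phi(N)$.

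Fix this law. The function $m(Z)=\mathbb E(\gamma\mid Z)$ takes values in $\Gamma$. It is an $L^2$ limit of members of $\mathcal C$, as one sees by approximating it by continuous maps and projecting them onto $\Gamma$. Thus

$$\begin{aligned}\phi(N)+\mathbb EL(CZ,m(Z))&\le\mathbb EL(m(Z),\gamma)+\mathbb EL(CZ,m(Z))=\mathbb EL(CZ,\gamma)\\&\le\mathbb E\operatorname{tr}(AC\Sigma(\gamma)C)+\mu\,\mathbb E\gamma'B\gamma\le\phi(N).\end{aligned}$$

As $A\succ0$ and $\mu>0$, we obtain $m(Z)=CZ$, $\gamma'B\gamma=1$ and $C\Sigma(\gamma)=C$ almost surely. If $N$ is nonsingular, this is a linear pair. Otherwise the computation at the start of the proof still gives $\mathbb E\gamma\gamma'=N$, so $\gamma$ lies in the range of $N$. Replacing the coordinates of $Z$ in $\ker N$ by independent signs then yields a linear pair. ∎

*Proof of Theorem 2.1.* We construct a linear pair in each case. A pair for the leading $r\times r$ blocks of $B$ and $N$ extends to $\mathbb R^p$ by taking $\gamma_i=0$ and $Z_i=\sigma_i$ for $i>r$. We may therefore assume $r=p$.

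**Case (D1).** Let $r=2$; for $r=1$ the construction stops after $Z_1$. Rotate the coordinates so that $B$, rather than $N=[N_{ij}]$, is diagonal. Give $\gamma$ the symmetric law on the four points $(\pm\sqrt{N_{11}},\pm\sqrt{N_{22}})'$ for which $\mathbb E\gamma_1\gamma_2=N_{12}$. Then (P1) holds and $\mathbb E\gamma\gamma'=N$.

Given $\gamma$, let $Z_1$ take the values $\pm\sqrt{1+N_{11}}$ with mean $\gamma_1$. Its conditional variance is 1. The law of $(\gamma,Z_1)$ is symmetric and $Z_1$ has two values. Therefore $m=\mathbb E(\gamma\mid Z_1)$ is linear in $Z_1$, and $V=\operatorname{Cov}(\gamma\mid Z_1)$ is nonrandom. All four points have positive posterior probability, so $v=V_{22}>0$.

Given $Z_1$, the variable $T=\gamma_2-m_2$ has mean zero and takes two values $t_1<0<t_2$, with $t_1t_2=-v$. Given $(\gamma,Z_1)$, let

$$\varepsilon_2=\begin{cases}-v/T&\text{with probability }T^2/(T^2+v^2),\\ \ \ T/v&\text{with probability }v^2/(T^2+v^2),\end{cases}$$

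and put $Z_2=\gamma_2+\varepsilon_2$. This conditional law has mean 0 and variance 1, so (P2) holds.

Fix $Z_1$ and put $D=Z_2-m_2=T+\varepsilon_2$. On the first branch $D=t_1+t_2$. On the second branch $D=(1+v)T/v\notin[t_1,t_2]$, so $D$ identifies the branch. The variable $(1+v)T-vD=T-v\varepsilon_2$ vanishes on the second branch and equals $(T^2+v^2)/T$ on the first. Its conditional integral over the first branch is therefore $\mathbb E(T\mid Z_1)=0$. Hence $\mathbb E(T\mid Z)=vD/(1+v)$.

Every function of a two-valued variable is affine, so

$$\mathbb E(\gamma\mid Z_1,T,\varepsilon_2)=\mathbb E(\gamma\mid Z_1,T)=m+Ve_2T/v.$$

Thus $\mathbb E(\gamma\mid Z)=m+Ve_2D/(1+v)$ is linear in $Z$. Since $\mathbb E\gamma Z'=N$ and $\mathbb EZZ'=I+N$, it equals $CZ$.

**Case (D2).** Put $k=\operatorname{tr}C$. We first find a prior on which two quadratic forms are constant. This step is a version of the rank-one decomposition of Sturm and Zhang (2003).

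Apply (5.1) with $H=B-G/k$, for which $\operatorname{tr}(HN)=0$. Then $\omega(x):=x'Bx=x'Gx/k$ is positive and has mean 1. Let $\gamma$ have the law of $x/\sqrt{\omega(x)}$ after reweighting by $\omega$. This law is symmetric, and $\gamma'B\gamma=1$, $\gamma'G\gamma=k$, $\mathbb E\gamma\gamma'=N$. So $\eta=G^{1/2}\gamma$ satisfies $|\eta|^2=k$ and $\mathbb E\eta\eta'=C$.

Let $P_0$ be the law of $\xi$ in Lemma 5.1. By (D2), $2-\xi'C\xi\ge2-k-2c\ge k$. Define

$$\rho(\xi)=\sqrt{2-\xi'C\xi},\qquad f(\eta,\xi)=\frac12\Big(1+\frac{\eta'\xi}{\rho(\xi)}\Big)^2.$$

By the symmetry of $P_0$,

$$\int f(\eta,\xi)\,dP_0=\frac12+\frac12\int\frac{(\eta'\xi)^2}{\rho^2}\,dP_0\le\frac12+\frac{|\eta|^2}{2k}=1.$$

Given $\eta$, draw $\xi$ from the subprobability measure $f(\eta,\xi)\,dP_0$ and set $\zeta=\rho(\xi)\xi$. With the remaining probability set $\zeta=0$. Lemma 5.1 gives

$$\mathbb E(\zeta\mid\eta)=\int(\eta'\xi)\xi\,dP_0=\eta,$$

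$$\mathbb E(\zeta\zeta'\mid\eta)=\frac12\int\big(2-\xi'C\xi+(\eta'\xi)^2\big)\xi\xi'\,dP_0=I-C+\eta\eta'.$$

In the second formula the trace terms cancel because $|\eta|^2=\operatorname{tr}C$.

For fixed $\xi$, averaging over $\eta$ gives $\mathbb Ef(\eta,\xi)=\rho^{-2}$ and $\mathbb E\eta f(\eta,\xi)=C\xi/\rho$. So on the first branch the posterior mean of $\eta$ given $\xi$ is $\rho C\xi=C\zeta$. The probability of the other branch is even in $\eta$, so there the posterior mean is $0=C\zeta$. Since $I-C=G$, the vectors $\gamma$ and $Z=G^{-1/2}\zeta$ form a linear pair.

**Case (D3).** Recall the weights $\alpha_i$ from (3.1). We claim that it suffices to find a random probability vector $q$ and a random vector $v$ such that

$$0\le v_j\le q_j,\qquad \mathbb Eq_j=\alpha_j,\qquad \mathbb Eq_iv_j^2=\alpha_jc_j\big[\alpha_i(1-c_j)+\delta_{ij}c_j\big]. \tag{5.3}$$

Indeed, put $W_j=\sigma_jv_j$ and, given $(q,v,\sigma)$, let $x=\pm e_j$ with probability $(q_j\pm W_j)/2$. Then $\mathbb E(x\mid W)=W$, and each of the points $\pm e_j$ has probability $\alpha_j/2$. Summing the last identity in (5.3) over $i$ gives $\mathbb Ev_j^2=\alpha_jc_j$. Using the independence of the signs, we obtain

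$$\mathbb E(W\mid x)=Cx,\qquad \operatorname{Cov}(W\mid x)=\operatorname{diag}\big(\alpha_jc_j(1-c_j)\big)=\operatorname{diag}(b_{jj}c_j^2).$$

Thus $\gamma_j=x_j/\sqrt{b_{jj}}$ and $Z_j=W_j/(c_j\sqrt{b_{jj}})$ define a linear pair.

Suppose first that $d\le1-c^2$. Here we restate the construction of Kowal and Wilczyński (2025). For each $i$, let $(q,v)=(e_i,e_i)$ with probability $\alpha_ic_i^2$, and $(q,v)=(e_i,0)$ with probability $\alpha_i(c^2-c_i^2)$. With the remaining probability $1-c^2$, let $q_j=\alpha_j$ and $v_j^2=\alpha_jc_j(1-c_j)/(1-c^2)$ for all $j$. Then $v_j\le q_j$ by (3.1), and (5.3) holds.

Suppose now that $d\le1/(8c)-3$, and put $s=8c$. Since $d>0$, we have $s<1/3$. Also $sd\le1-24c\le(1-c)(1-s)^2$, so (3.1) gives

$$sc_j\le(1-s)^2\alpha_j. \tag{5.4}$$

Define

$$t_j=c_j+(1-s)\alpha_j,\qquad \pi_j=\frac{\alpha_jc_j}{t_j^2},\qquad w_j=\frac{c_j}{1-\pi_j}.$$

Since $t_j^2\ge4(1-s)\alpha_jc_j$, we have $\pi_j<1/2$ and $w_j\le2c$. Inequality (5.4) is equivalent to $(1-s)t_j\ge c_j$. This in turn is equivalent to $t_j(1-\pi_j)\ge c_j$, that is, to $t_j\ge w_j$.

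Take $\chi_j$ from Lemma 5.2. Then $\Delta=\sum_jw_j(\chi_j-\pi_j)\le s$. Put

$$q_j=w_j(\chi_j-\pi_j)+\alpha_j(1-\Delta),\qquad v_j=t_j\chi_j.$$

We have $\sum_jq_j=1$ and $\mathbb Eq_j=\alpha_j$. If $\chi_j=1$, then $q_j\ge t_j$. If $\chi_j=0$, then $q_j\ge t_j-w_j\ge0$. Pairwise independence gives

$$\mathbb E(q_i\mid\chi_j=1)=\delta_{ij}c_j+\alpha_i(1-c_j).$$

Multiplying by $\pi_jt_j^2=\alpha_jc_j$ yields (5.3). ∎

*Proof of Theorem 2.2.* Put $M=F'F$ and $\tau=\operatorname{tr}M$, so that $21\le\tau<21.1$. Since $\operatorname{tr}((\Lambda-I)B)=1$, we have $\kappa=1$. By Remark 2.1, $N=\Lambda-I\succ0$ is a maximizer, and $G=\Lambda^{-1}$.

Suppose that the two minimax risks are equal. By Proposition 2.1 there is a linear pair $(\gamma,Z)$. Set $x=N^{-1/2}\gamma$ and $w=N^{-1/2}CZ$. Then

$$x'Mx=\tau,\quad \mathbb Exx'=I,\quad \mathbb E(x\mid w)=w,\quad \mathbb E(w\mid x)=Cx,\quad \operatorname{Cov}(w\mid x)=GC.$$

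Let $\mathcal S$ be the support of $x$, and put $h(\ell)=\max_{x\in\mathcal S}|\ell'x|$. This is a norm, and $h(\ell)\ge|\ell|$ because $\mathbb Exx'=I$. On $\mathcal S$ we have $|Fx|=\sqrt\tau<4.6$. The first and third rows of $F_0^{-1}$ are $(1,-3,9)$ and $(0,0,1)$, and the first row of $F_0$ is $(1,3,0)$. Hence

$$h(e_1)\le\sqrt{91\tau}<44,\qquad h(e_3)<4.6,\qquad h(e_1+3e_2)<4.6. \tag{5.5}$$

*Step 1: two inequalities for $h$.* With $g_i=1/\lambda_i$, the leading block of $FGF^{-1}$ is

$$\begin{bmatrix}g_1&-3(g_1-g_2)&9(g_1-g_2)\\0&g_2&-3(g_2-g_3)\\0&0&g_3\end{bmatrix}.$$

Its Frobenius norm is below $9.6\cdot10^{-4}$, and the other block is $10^{-4}I_{p-3}$. Therefore, on $\mathcal S$,

$$x'MGx=(Fx)'FGF^{-1}(Fx)\le21.1\cdot9.6\cdot10^{-4}<0.021. \tag{5.6}$$

Fix $\ell$. By Jensen's inequality, $\ell'w\le h(\ell)$ and $w'Mw\le\tau$ almost surely. The latter gives $x'Mw\le\tau$. So $h(\ell)-\ell'w$ and $(h(\ell)-\ell'w)(\tau-x'Mw)$ are nonnegative. Taking their conditional expectations given $x$, we get

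$$h(\ell)-\ell'Cx\ge0,\qquad \big(h(\ell)-\ell'Cx\big)\,x'MGx+\ell'GCMx\ge0. \tag{5.7}$$

These hold for almost every $x$, and by continuity for every $x\in\mathcal S$.

After replacing $\ell$ by $-\ell$ if necessary, choose $x\in\mathcal S$ with $\ell'x=h(\ell)$. At this point $h(\ell)-\ell'Cx=\ell'Gx$. So (5.6) and (5.7) give $x'G\ell\ge0$ and $x'(0.021I+MC)G\ell\ge0$. Since $h(\ell+y)\ge h(\ell)+x'y$ for every $y$, it follows that for all $t\ge0$,

$$h(\ell)\le h(\ell+tG\ell), \tag{5.8}$$

$$h(\ell)\le h\big(\ell+t(0.021I+MC)G\ell\big). \tag{5.9}$$

Both inequalities are unchanged when $\ell$ changes sign, so they hold for every $\ell$.

*Step 2: the contradiction.* All vectors below vanish beyond the third coordinate. Apply (5.8) with $\ell=(0.01,\,3,\,0)'$ and $t=10^6$. Then $\ell+tG\ell=1.01(e_1+3e_2)$, and (5.5) gives

$$3h(e_2)\le h(\ell)+0.01\,h(e_1)\le1.01\cdot4.6+0.44<5.1.$$

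Thus $h(e_2)<1.7$.

Now apply (5.9) with $\ell=(-10^{-4},\,0.34,\,-90)'$ and $t=10^{10}$. Then $u=tG\ell=(-100,\,34,\,-0.9)'$. The leading block of $M$ has rows $(1,3,0)$, $(3,10,3)$ and $(0,3,10)$. With an error below $10^{-5}$ in each coordinate,

$$Cu\approx(-99.99,\ 34,\ -0.9)',\qquad MCu\approx(2.01,\ 37.33,\ 93)',$$

$$\ell+0.021u+MCu\approx(-0.0901,\ 38.384,\ 2.9811)'.$$

Consequently,

$$90\le|\ell|\le h(\ell)\le0.1\,h(e_1)+38.4\,h(e_2)+3\,h(e_3)\le4.4+65.28+13.8<84.$$

This contradiction proves that the minimax risk is smaller than the minimax linear risk.

*Step 3: stability.* Let $R(A,B)$ denote either of the two minimax risks. It is nondecreasing and positively homogeneous in $A$, and nonincreasing in $B$. For $t\ge1$ we also have $R(A,t^{-2}B)\le t^2R(A,B)$. To see this, replace a rule $\delta$ by

$$z\mapsto t\,\mathbb E_\sigma\,\delta\big(z/t+\sqrt{1-t^{-2}}\,\sigma\big),$$

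note that $\varepsilon/t+\sqrt{1-t^{-2}}\,\sigma$ has mean zero and covariance $I$, and apply Jensen's inequality. These properties make both risks continuous at every positive definite pair $(A,B)$. The strict inequality therefore holds in a neighborhood. ∎
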